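# ON THE SHARP ATTAINABLE ACCURACY OF INEXACT RESIDUAL UPDATING FOR HERMITIAN POSITIVE DEFINITE SPLITTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a fixed inner tolerance $\tau$ affects the worst-case limiting residual of the residual-updating iteration for a splitting $A=M-N$ with $A$ and $M$ Hermitian positive definite. Let $\tau\kappa(M)=\sin\theta$, and let the eigenvalues of $M^{-1}A$ be at least $1/K$. We assume that $\tau\kappa(M)$ and the largest eigenvalue keep a fixed margin from the limits of convergence, and that rounding errors are small relative to $1/(K\kappa(M))$. For bounded $\kappa(M)$, the worst-case amplification of rounding errors in the residual is then of exact order $((K^\beta-1)/\beta)^{1/2}$, where $\beta=\tan^2(\theta/2)$. For every fixed $\tau\in(0,1)$ and large $K$, the power $K^{\beta/2}$ is attained in round-to-nearest arithmetic of sufficiently high precision, with $M=I$, a diagonal matrix of order $O(\ln^2K)$, and suitably chosen inner errors. Thus no fixed positive tolerance guarantees normwise backward stability on this class, although the forward error and the mean-square residual have bounds free of this factor. When the eigenvalues are at most $\cos^2\theta$, we also determine the worst-case amplification in terms of the dimension.

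**Key words.** matrix splitting, inexact inner solve, attainable accuracy, backward error, lower bound

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction.

Let the linear system

$$Ax=b,\qquad A\in\mathbb C^{n,n},\quad b\in\mathbb C^n, \tag{1.1}$$

be solved by the stationary iteration associated with a splitting $A=M-N$. It can be implemented as the direct-splitting scheme $x_{k+1}=M^{-1}(Nx_k+b)$ or as the residual-updating scheme $x_{k+1}=x_k+M^{-1}(b-Ax_k)$. Bai and Rozložník [2] compared the two when the inner systems are solved with a backward error of at most $\tau$. Their normwise model of the second scheme is

$$\hat r_k=b-A\hat x_k+\Delta r_k,\qquad \|\Delta r_k\|\le u_n(\|b\|+\|A\|\|\hat x_k\|), \tag{1.2}$$

$$(M+\Delta M_k)\hat z_k=\hat r_k,\qquad \|\Delta M_k\|\le\tau\|M\|, \tag{1.3}$$

$$\hat x_{k+1}=\hat x_k+\hat z_k+\Delta x_k,\qquad \|\Delta x_k\|\le u(\|\hat x_k\|+\|\hat z_k\|). \tag{1.4}$$

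Here $u$ is the unit roundoff, and $u_n\ge u$ is $u$ times a low-degree polynomial in $n$.

The limiting error and residual bounds in [2] are proportional to $\tau$ for direct splitting and to $u$ for residual updating. For a slowly convergent splitting, however, the latter result has two limitations. Suppose that $M^{-1}A$ has norm of order one and a small eigenvalue $1/K$. The contraction hypothesis of [2, Theorem 2.4] then requires $\tau\kappa(M)=O(1/K)$, although convergence permits tolerances of order one. Moreover, the residual bound contains a factor of order at least $K$. We ask how far this factor can be reduced, and whether the attainable residual remains independent of $\tau$ throughout the range of convergence.

For inner systems solved to working accuracy, the classical analyses are due to Woźniakowski [14] and to Higham and Knight [10]. In that setting, the factor $K$ can already be avoided by diagonalizing the iteration matrix; see [9, Chapter 17]. The theory of iterative refinement [11, 3] allows inexact solvers, but requires them to approximate the solution with $A$ itself sufficiently well. Recent work treats splittings in mixed precision [12, 15] and the backward error of Richardson iteration in exact arithmetic [5]. Convergence rates under relative inner errors are studied in [7, 4, 6, 13]. To our knowledge, the dependence of the limiting residual on a fixed tolerance has not been determined.

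In this paper, $A$ and $M$ are Hermitian positive definite. We fix a margin $\delta\in(0,1/2]$ and assume that

$$\eta:=\tau\kappa(M)\le1-\delta,\qquad \operatorname{sp}(M^{-1}A)\subset\bigl[1/K,\ (2-\delta)(1-\eta)\bigr],\qquad K\ge3. \tag{1.5}$$

The upper limit on the spectrum cannot be relaxed beyond the margin: for $M=I$ and $\Delta M_k=-\tau I$, an eigenvalue above $2(1-\tau)$ causes divergence. Define

$$c=\sqrt{1-\eta^2},\qquad \beta=\frac{1-c}{1+c},\qquad \Phi(\eta,K)=\left(\frac{K^\beta-1}{\beta}\right)^{1/2}, \tag{1.6}$$

with $\Phi(0,K)=\sqrt{\ln K}$. If $\eta=\sin\theta$, then $\beta=\tan^2(\theta/2)$.

We prove that, under (1.5) and for small $u_n\kappa(M)K$,

$$\limsup_{k\to\infty}\|b-A\hat x_k\|\le C\,u_n\,\kappa(M)^{1/2}\,\Phi(\eta,K)\,\|M\|\|x\|,$$

where $C$ depends only on $\delta$. In the model (1.2)–(1.4), the factor $\Phi$ is optimal up to a constant, uniformly in $\eta$ and in large $K$. For fixed $\tau>0$ it is attained even when all rounding errors are those of round-to-nearest arithmetic, so that only the inner errors are chosen. The examples do not contradict the theorems of [2]. They show that the independence of $\tau$ found there does not extend to the whole range of convergence.

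Two ideas in the proofs have precedents. Power weights in time were used for maximal regularity estimates by Auscher and Axelsson [1]; we need a discrete inequality with the optimal relation between the weight and the constant. Geometrically spaced eigenvalues were used by Gupta, Balakrishnan, and Ramdas [8] to construct gradient descent paths of relative length $\sqrt{\ln K}$ or $\sqrt n$. The same orders appear here at $\eta=0$. Our contribution is the dependence on $\eta>0$.

Section 2 contains the upper bounds, and section 3 the matching examples. Section 4 treats the dependence on the dimension. We conclude in section 5.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\kappa(X)=\|X\|\|X^{-1}\|$, and $s^{(i)}$ is the $i$th entry of a vector $s$. We write

$$\mathrm{BERR}(\hat x)=\frac{\|b-A\hat x\|}{\|b\|+\|A\|\|\hat x\|}.$$

Normwise backward stability means that $\limsup_k\mathrm{BERR}(\hat x_k)$ is at most $u$ times a polynomial in $n$. The positive constants $C,C_0,C_1,\dots,K_0$, and those implied by $O(\cdot)$ in the proofs, depend only on $\delta$. The value of $C$ may change between occurrences. With $m=1+c$, we will use

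$$m\beta=1-c,\qquad m(1-\beta)=2c,\qquad \eta^2=m^2\beta=\frac{4\beta}{(1+\beta)^2}. \tag{1.7}$$

## 2. Upper bounds for the residual-updating scheme.

For all vectors $z$ and $r$, expansion of the squares gives

$$\|c^2z-r\|^2-\eta^2\|r\|^2=c^2\bigl(\|z-r\|^2-\eta^2\|z\|^2\bigr). \tag{2.1}$$

This identity will reduce (1.2)–(1.4) to the model recurrence

$$s_{k+1}=(I-\Lambda)s_k+\Lambda w_k \tag{2.2}$$

with the constraint

$$\|w_k\|\le\eta\|s_k\|+\varepsilon. \tag{2.3}$$

Here $s_k$ is a scaled residual, $\varepsilon$ represents rounding errors, and

$$\Lambda=\Lambda^*,\qquad 0\le\eta\le1-\delta,\qquad \operatorname{sp}(\Lambda)\subset\left[\frac1K,\frac{2-\delta}{1+\eta}\right],\qquad K\ge 3. \tag{2.4}$$

### 2.1. Bounds for the model recurrence.

After a unitary change of basis, $\Lambda=\operatorname{diag}(\lambda_i)$. One step in one coordinate then has the form $g_+=(1-\lambda)g+\lambda h$. We begin with a dissipation inequality of a type familiar from the analysis of inexact gradient methods; cf. [6].

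LEMMA 2.1. *There is $\sigma\in(0,1]$, depending only on $\delta$, with the following property. If $0\le\eta\le1-\delta$, $0<\lambda\le(2-\delta)/(1+\eta)$, and $q=1-\lambda c^2/2$, then $\delta^2/2\le q\le1$ and*

$$\frac q\lambda\bigl(|g_+|^2-|g|^2\bigr)\le|h|^2-(\eta^2+\sigma)|g|^2. \tag{2.5}$$

*Consequently, every solution of (2.2)–(2.4) satisfies*

$$\limsup_{k\to\infty}s_k^*\Lambda^{-1}s_k\le CK\varepsilon^2,\qquad \limsup_{k\to\infty}\frac1k\sum_{j<k}\|s_j\|^2\le C\varepsilon^2. \tag{2.6}$$

*Proof.* We have $q-\eta=(1-\eta)(1-\lambda(1+\eta)/2)\ge\delta^2/2$. The Hermitian form $|h|^2-\eta^2|g|^2-(q/\lambda)(|g_+|^2-|g|^2)$ in $(g,h)$ has the matrix

$$\begin{pmatrix}q(2-\lambda)-\eta^2&-q(1-\lambda)\\-q(1-\lambda)&1-q\lambda\end{pmatrix},$$

whose determinant is $q^2-\eta^2>0$. The matrix is positive definite at $\lambda=0$, and hence, by continuity, for all admissible $\lambda$. Compactness of the parameter set, with $\lambda=0$ included, gives (2.5).

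Put $E_k=\sum_i(q_i/\lambda_i)|s_k^{(i)}|^2$. By (2.5) and (2.3),

$$E_{k+1}-E_k\le2\eta\varepsilon\|s_k\|+\varepsilon^2-\sigma\|s_k\|^2\le C\varepsilon^2-\tfrac\sigma2\|s_k\|^2.$$

Summation gives the second bound in (2.6). Since $E_k\le K\|s_k\|^2$, we also have $E_{k+1}\le(1-\sigma/(2K))E_k+C\varepsilon^2$, which gives the first. ∎

The next lemma is the source of the exponent $\beta$. It places no constraint on $w_k$.

LEMMA 2.2. *Assume (2.4). There are weights $\omega_j$ with $C^{-1}(j+1)^{\beta-1}\le\omega_j\le C(j+1)^{\beta-1}$ such that every solution of (2.2) satisfies, for $1\le J\le k$,*

$$\frac{\|s_k\|^2}{C}\le\sum_{j=0}^{J-1}\omega_j\bigl(\|w_{k-1-j}\|^2-\eta^2\|s_{k-1-j}\|^2\bigr)+CJ^{\beta-1}s_{k-J}^*\Lambda^{-1}s_{k-J}. \tag{2.7}$$

*Proof.* Set $C_1=\max\{36,1/\sigma\}$ and

$$T_j=1+m(j+1),\qquad \rho_j=1-\frac{2c}{T_j}+\frac{C_1}{T_j^2},\qquad \omega_0=1,\qquad \omega_{j+1}=\rho_j\omega_j.$$

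Then $\rho_j\ge35/36$, and (1.7) gives $\ln\rho_j=-(1-\beta)/(j+1)+O((j+1)^{-2})$. This proves the bounds on $\omega_j$.

For each eigenvalue $\lambda$, we will find numbers $p_j\in[1/C,2/\lambda]$ such that

$$p_j|g_+|^2\le\rho_jp_{j+1}|g|^2+|h|^2-\eta^2|g|^2. \tag{2.8}$$

To obtain (2.7), apply (2.8) to the step from $k-1-j$ to $k-j$, multiply by $\omega_j$, and sum over $j$ and over the coordinates. The terms containing $p_j$ telescope.

If $\lambda>1$, take $p_j=q/\lambda\le1$. Then (2.8) follows from (2.5), because $2c/T_j\le\sigma+1/(\sigma T_j^2)$ implies $\rho_j\ge1-\sigma$.

If $\lambda\le1$, put

$$t=mj,\qquad y_j=\frac1{1+\lambda t},\qquad a=my_j-c,\qquad p_j=m(1+t)y_j-c=a+\frac{1-a}{\lambda}.$$

Since $1\le(1+t)y_j\le1/\lambda$, we have

$$1\le(1+t)y_j\le p_j\le2/\lambda. \tag{2.9}$$

With $f=h-g$, so that $g_+=g+\lambda f$, direct expansion gives

$$|h|^2-(1-a^2)|g|^2-p_j\bigl(|g_+|^2-|g|^2\bigr)=|(1-\lambda)f+ag|^2+\lambda(1-\lambda)(1+a)|f|^2.$$

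The right-hand side is nonnegative because $a\ge-1$. It therefore suffices to prove that $p_j+a^2-c^2\le\rho_jp_{j+1}$.

From the definitions,

$$a^2-c^2=m^2y_j^2-2cmy_j,\qquad p_{j+1}-p_j=m^2(1-\lambda)y_jy_{j+1},\qquad y_j-y_{j+1}=\lambda my_jy_{j+1}.$$

Hence

$$p_j+a^2-c^2-p_{j+1}=m^2(1+my_j)\,y_j\,\lambda y_{j+1}-2cmy_j. \tag{2.10}$$

In the first term, $m^2(1+my_j)\le12$ and $\lambda y_{j+1}\le1/T_j$. Also, $y_j\le3y_{j+1}\le3p_{j+1}/T_j$ by (2.9). In the second term, $my_j\ge my_{j+1}=(p_{j+1}+c)/T_j$. Thus (2.10) is at most $(36/T_j^2-2c/T_j)p_{j+1}$, as required. ∎

When (2.3) is inserted into (2.7), the terms $\eta^2\|s\|^2$ cancel, leaving nothing to absorb the cross term $2\eta\varepsilon\|s\|$. We control that term by applying the lemma again with a larger exponent.

THEOREM 2.3. *Every solution of (2.2)–(2.4) satisfies*

$$\limsup_{k\to\infty}\|s_k\|\le C\,\Phi(\eta,K)\,\varepsilon.$$

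*Proof.* We may assume that $\varepsilon>0$. Let $J=\lceil K\rceil$ and $\Psi(\alpha)=\int_1^Kt^{\alpha-1}dt$, so that $\Phi^2=\Psi(\beta)$. For $0\le\alpha\le1$ we have $\Psi(\alpha)\ge1$, and therefore

$$K^\alpha\le2\Psi(\alpha),\qquad \sum_{j=1}^Jj^{\alpha-1}\le3\Psi(\alpha).$$

For all large $k$, (2.3), (2.6), and (2.7) give

$$\|s_k\|^2\le C\varepsilon^2\Psi(\beta)+C\varepsilon\eta\sum_{j=1}^Jj^{\beta-1}\|s_{k-j}\|. \tag{2.11}$$

This settles the case $\eta=0$.

Otherwise, put $\beta_\pm=(1\pm\delta/2)\beta$ and $\eta_+=2\sqrt{\beta_+}/(1+\beta_+)$. Since $\beta\le1-\delta$, we have $\beta_+<1$ and $\eta<\eta_+\le\eta+\delta/4$. Hence $(\eta_+,\Lambda)$ satisfies (2.4) with margin $\delta/2$. The ratio

$$\frac{\eta_+^2}{\eta^2}=\left(1+\frac\delta2\right)\frac{(1+\beta)^2}{(1+\beta_+)^2}$$

extends continuously to $0\le\beta\le1-\delta$ and exceeds one there. It is therefore at least $1+2\nu$, where $\nu>0$ depends only on $\delta$. By (2.3),

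$$\|w_k\|^2-\eta_+^2\|s_k\|^2\le-\nu\eta^2\|s_k\|^2+(1+1/\nu)\varepsilon^2.$$

Apply Lemma 2.2 with $\eta_+$ and discard the left-hand side of (2.7). For large $k$, this yields

$$\eta^2\sum_{j=1}^Jj^{\beta_+-1}\|s_{k-j}\|^2\le C\varepsilon^2\Psi(\beta_+).$$

By the Cauchy–Schwarz inequality, the last term of (2.11) is at most $C\varepsilon^2(\Psi(\beta_+)\Psi(\beta_-))^{1/2}$.

Finally, $\Psi(\alpha)=K^\alpha\int_0^{\ln K}e^{-\alpha v}dv$. As $\beta_+\ge\beta$ and $\beta_-\ge\beta/2$, it follows that

$$\Psi(\beta_+)\le K^{\beta_+-\beta}\Psi(\beta),\qquad \Psi(\beta_-)\le2K^{\beta_--\beta}\Psi(\beta).$$

Thus $\Psi(\beta_+)\Psi(\beta_-)\le2\Psi(\beta)^2$, and the theorem follows. ∎

### 2.2. Bounds in finite precision arithmetic.

We now return to the computed iterates. No bound on their growth is assumed.

THEOREM 2.4. *Let $A$ and $M$ be Hermitian positive definite, let $b\ne0$, and assume (1.2)–(1.5). There is $C_0$ such that, if $C_0u_n\kappa(M)K\le1$, then*

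$$\limsup_{k\to\infty}\|\hat x_k-x\|\le Cu_n\kappa(M)K\|x\|, \tag{2.12}$$

$$\limsup_{k\to\infty}\|b-A\hat x_k\|\le Cu_n\kappa(M)^{1/2}\,\Phi(\eta,K)\,\|M\|\|x\|, \tag{2.13}$$

$$\limsup_{k\to\infty}\Bigl(\frac1k\sum_{j<k}\|b-A\hat x_j\|^2\Bigr)^{1/2}\le Cu_n\kappa(M)^{1/2}\|M\|\|x\|. \tag{2.14}$$

*Proof.* Put $B=M^{-1/2}AM^{-1/2}$ and $\Lambda=B/c^2$, so that (2.4) holds. Define

$$s_k=M^{-1/2}(b-A\hat x_k),\qquad \hat s_k=M^{-1/2}\hat r_k,\qquad \zeta_k=M^{1/2}\hat z_k.$$

By (1.3), $\|\zeta_k-\hat s_k\|\le\eta\|\zeta_k\|$, and (2.1) gives $\|c^2\zeta_k-\hat s_k\|\le\eta\|\hat s_k\|$. By (1.4), the recurrence (2.2) holds with $w_k=s_k-c^2\zeta_k-c^2M^{1/2}\Delta x_k$. Therefore

$$\|w_k\|\le\eta\|s_k\|+2\|\hat s_k-s_k\|+\|M^{1/2}\Delta x_k\|.$$

Write $\mu=\|M\|\|M^{-1/2}\|$ and $\chi_k=\|x\|+\|\hat x_k\|$. Since $\|B\|\le2$ and $\|A\|\le2\|M\|$,

$$\|s_k\|\le2\|M^{1/2}\|\chi_k,\qquad \|\hat s_k-s_k\|\le2u_n\mu\chi_k\le2\|M^{1/2}\|\chi_k.$$

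Together with $\|\zeta_k\|\le\|\hat s_k\|/\delta$, these give $\|\hat z_k\|\le C\kappa(M)^{1/2}\chi_k$ and hence $\|M^{1/2}\Delta x_k\|\le Cu\mu\chi_k$. We obtain

$$\|w_k\|\le\eta\|s_k\|+Cu_n\mu\chi_k. \tag{2.15}$$

Now $x-\hat x_k=M^{-1/2}B^{-1}s_k$, so $\chi_k\le2\|x\|+K\|M^{-1/2}\|\|s_k\|$. If $C_0$ is large enough, (2.15) implies

$$\|w_k\|\le(\eta+\delta/4)\|s_k\|+Cu_n\mu\|x\|.$$

Apply (2.6) with $\eta+\delta/4$ and margin $\delta/2$. Since $\|B^{-1}s_k\|^2\le CKs_k^*\Lambda^{-1}s_k$, this proves (2.12).

After increasing $C_0$, (2.12) gives $\chi_k\le3\|x\|$ for all large $k$. From then on, (2.15) is (2.3) with the original $\eta$ and with $\varepsilon=Cu_n\mu\|x\|$. Theorem 2.3 and (2.6) give (2.13) and (2.14), because $\|M^{1/2}\|\mu=\kappa(M)^{1/2}\|M\|$. ∎

Since $\beta\le\eta^2$ and $\Phi^2\le K^\beta\ln K$, any $\eta\le(\ln K)^{-1/2}$ allowed by (1.5) gives $\Phi\le\sqrt{e\ln K}$. In this range, inexactness changes the bound only by a constant factor.

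## 3. Lower bounds for the residual-updating scheme.

We construct inner errors that transfer the residual from small eigenvalues to successively larger ones, increasing its norm along the way. Each eigencomponent follows the same profile on its own time scale.

### 3.1. A periodic solution of the model recurrence.

For an integer $j\ge2$ and $0<\xi\le1/2$, define on $t>0$

$$g(t)=(1+mt)e^{-ct},\qquad h_j(t)=g(t)+\frac jt\bigl(g(t-t/j)-g(t)\bigr),$$

$$Q_j(t)=t^\beta\bigl[(1-\xi)h_j(t)^2-\eta^2g(t)^2\bigr].$$

LEMMA 3.1. *Let $0\le\eta\le1-\delta$. There is an integer $j_0\ge2$, depending only on $\delta$, such that for $j\ge j_0$ the total variation of $Q_j$ on $(0,\infty)$ is at most $C$, and*

$$\int_{t_0}^{j}Q_j(t)\frac{dt}t\le Ct_0^\beta-\frac\xi C\qquad(0<t_0<j). \tag{3.1}$$

*Proof.* Let $h=g-g'=m^2te^{-ct}$. We have $h_j(t)=g(t)-\int_0^1g'(t-vt/j)\,dv$ and $c\ge\sqrt\delta$. Taylor's theorem gives

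$$h_j(t)=h(t)+\frac{t}{2j}g''(t)+O\bigl(j^{-2}t^2e^{-ct/3}\bigr). \tag{3.2}$$

These formulas also give $|h_j(t)|\le Cte^{-ct/4}$ and $|h_j'(t)|\le Ce^{-ct/4}$. The variation bound follows by differentiating $Q_j$, since $\int_0^1\beta t^{\beta-1}dt\le1$.

We split the integral into three parts. First, differentiation and (1.7) show that

$$t^{\beta-1}(h^2-\eta^2g^2)=-\frac d{dt}\Bigl[m^2t^\beta(1+mt)e^{-2ct}\Bigr].$$

Consequently,

$$\int_{t_0}^jt^{\beta-1}(h^2-\eta^2g^2)\,dt\le Ct_0^\beta. \tag{3.3}$$

Second, (3.2) gives

$$\int_{t_0}^jt^{\beta-1}(h_j^2-h^2)\,dt\le\frac1j\int_{t_0}^jt^\beta hg''\,dt+\frac C{j^2}.$$

Since $g''=(c^2mt-c(1+m))e^{-ct}$, one integration by parts yields

$$\int_0^\infty t^\beta hg''\,dt=-\frac{cm^3}2\int_0^\infty t^{\beta+1}e^{-2ct}dt\le-\frac1C.$$

The portions of this integral over $(0,t_0)$ and $(j,\infty)$ have moduli at most $Ct_0^\beta$ and $Ce^{-cj}$, respectively. For large $j_0$, the negative term dominates both the latter portion and the remainder $C/j^2$. Thus

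$$\int_{t_0}^jt^{\beta-1}(h_j^2-h^2)\,dt\le Ct_0^\beta. \tag{3.4}$$

Third, (3.2) gives $\int_0^1t^{\beta-1}h_j^2\,dt\ge1/C$ for large $j_0$. Also, $\int_0^{t_0}t^{\beta-1}h_j^2\,dt\le t_0^\beta\int_0^\infty h_j^2\,dt/t\le Ct_0^\beta$. Hence

$$-\xi\int_{t_0}^jt^{\beta-1}h_j^2\,dt\le Ct_0^\beta-\xi/C. \tag{3.5}$$

Adding (3.3)–(3.5) proves (3.1). ∎

LEMMA 3.2. *Let $0\le\eta\le1-\delta$, $K\ge K_0$, and $\ell=\ln K$. For a suitable $C_2$, put $n=\lceil C_2\ell^2\rceil$ and divide $[1/(\delta K),1]$ into $n$ intervals of equal logarithmic length. Choose any $\lambda_i$ in the $i$th interval, and let $\Lambda=\operatorname{diag}(\lambda_i)$. Then (2.2) has a real periodic solution with $s_0=0$ such that*

$$\|w_k\|^2\le(1-1/\ell)\,\eta^2\|s_k\|^2+1\quad\text{for all }k, \tag{3.6}$$

$$\max_k\|s_k\|\ge\Phi(\eta,K)/C, \tag{3.7}$$

$$\sum_{i=1}^n\lambda_i^{-2}\max_k|s_k^{(i)}|^2\le CK^2. \tag{3.8}$$

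*Proof.* Put $\xi=1/\ell$, $\lambda_-=1/(\delta K)$, and $d=\ln(\delta K)/n\le\xi/C_2$. We use the functions $g,h_j,Q_j$ belonging to the slightly smaller tolerance $\tilde\eta=(1-\xi)\eta$, whose exponent is denoted by $\tilde\beta$. Define vectors $v_j$ by

$$v_j^{(i)}=d^{1/2}(\lambda_i/\lambda_-)^{\tilde\beta/2}g(\lambda_ij).$$

The input that takes $v_j$ to $v_{j-1}$ in (2.2) is $w=v_j+\Lambda^{-1}(v_{j-1}-v_j)$. Its entries are $d^{1/2}(\lambda_i/\lambda_-)^{\tilde\beta/2}h_j(\lambda_ij)$.

A Riemann sum of mesh $d$ differs from its integral by at most $d$ times the total variation. Applying this in the variable $\ln t$ and using Lemma 3.1, we find for $j>j_0$ that

$$\begin{aligned}(1-\xi)\|w\|^2-\tilde\eta^2\|v_j\|^2&=(\lambda_-j)^{-\tilde\beta}\,d\sum_iQ_j(\lambda_ij)\\&\le(\lambda_-j)^{-\tilde\beta}\bigl[C(\lambda_-j)^{\tilde\beta}-\xi/C+Cd\bigr]\le C,\end{aligned}$$

provided that $C_2$ is large enough. Hence $\|w\|^2\le(1-\xi)\eta^2\|v_j\|^2+C$. After dividing all $v_j$ by one constant, these steps satisfy (3.6).

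One period of the solution is

$$0,\quad v_J,\ v_{J-1},\ \dots,\ v_{j_0},\quad (I-\Lambda)v_{j_0},\ \dots,\ (I-\Lambda)^Lv_{j_0},$$

followed by a return to $0$. The decay steps use $w=0$. The inputs of the first step and of the return tend to zero as $J,L\to\infty$. Thus (3.6) holds throughout if $J$ and $L$ are large.

Since $g(\lambda_ij_0)\ge e^{-j_0}$,

$$\|v_{j_0}\|^2\ge\frac dC\sum_i(\lambda_i/\lambda_-)^{\tilde\beta}\ge\frac1C\int_1^{\delta K}t^{\tilde\beta-1}dt\ge\frac1C\int_1^Kt^{\tilde\beta-1}dt.$$

The last inequality holds for $K\ge\delta^{-2}$, because the integral over $[\delta K,K]$ is at most $1/\delta$ times that over $[\delta^2K,\delta K]$. Moreover, $0\le\beta-\tilde\beta\le C/\ell$, so $t^{\tilde\beta}\ge t^\beta/C$ on $[1,K]$. This proves (3.7).

Finally, $g\le C$ and $\tilde\beta\le1$. The sum in (3.8) is therefore at most $C\lambda_-^{-2}d\sum_ie^{-(i-1)d}\le CK^2$. ∎

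### 3.2. Examples attaining the bound.

We now take $M=I$, so that $\eta=\tau$. For real vectors, (1.3) can then be satisfied exactly when

$$\|\hat r_k-\hat z_k\|\le\tau\|\hat z_k\|. \tag{3.9}$$

Indeed, one may take for $\Delta M_k$ a multiple of $I$ or of a Householder reflector that maps $\hat z_k$ to $\hat r_k-\hat z_k$. In particular, $I+\Delta M_k$ can be chosen symmetric positive definite. Coordinates are numbered $0,1,\dots,n$, and $e_i$ denotes the corresponding unit vector.

THEOREM 3.3. *Let $M=I$, $0\le\tau\le1-\delta$, $K\ge K_0$, and $uK\le1$. There are a diagonal system of order at most $C\ln^2K$, satisfying (1.5) and $\|x\|=1$, and iterates satisfying (1.2)–(1.4) with $\Delta r_k=0$, such that the upper limits of both $\|b-A\hat x_k\|$ and $\mathrm{BERR}(\hat x_k)$ are at least $u\,\Phi(\tau,K)/C$.*

*Proof.* Take $\Lambda,s_k,w_k$ from Lemma 3.2, and put $A=c^2\operatorname{diag}(1,\Lambda)$ and $x=e_0$. Since $\delta\le c^2\le(2-\delta)(1-\tau)$, condition (1.5) holds. By (3.6), we can write $w_k=w_k'+w_k''$ with $\|w_k'\|\le\tau\|s_k\|$ and $\|w_k''\|\le1$. Define

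$$\hat x_k=(1,-u\Lambda^{-1}s_k),\qquad \hat z_k=(0,u(s_k-w_k')),\qquad \Delta x_k=(0,-uw_k'').$$

Then (1.4) holds, and $\hat r_k=b-A\hat x_k=(0,c^2us_k)$. Furthermore, $\|c^2\hat z_k-\hat r_k\|\le\tau\|\hat r_k\|$, so (2.1) gives (3.9). By (3.8), $\|\hat x_k\|\le C$. The conclusion follows from (3.7) and periodicity. ∎

Thus no better factor than $\Phi$ can be deduced from (1.2)–(1.4). The rounding errors in this example were chosen freely, and one might hope that actual arithmetic behaves better. For fixed $\tau>0$, the next theorem excludes this.

THEOREM 3.4. *Consider binary floating-point arithmetic with rounding to nearest and without underflow or overflow. Let $M=I$, $0<\tau\le1-\delta$, $K\ge K_0$, and $uK\ln K\le1$. There are a diagonal floating-point matrix $A$ of order at most $C\ln^2K$ satisfying (1.5), a floating-point vector $b$ with $\|x\|=1$, and floating-point corrections $\hat z_k$ such that the iteration*

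$$\hat x_0=0,\qquad \hat r_k=\mathrm{fl}\bigl(b-\mathrm{fl}(A\hat x_k)\bigr),\qquad \hat x_{k+1}=\mathrm{fl}(\hat x_k+\hat z_k)$$

*satisfies the inner criterion (3.9) at every step, while the upper limits of both $\|b-A\hat x_k\|$ and $\mathrm{BERR}(\hat x_k)$ are at least*

$$\frac uC\bigl(1+\tau^2\Phi(\tau,K)^2\bigr)^{1/2}\ \ge\ \frac uC\,K^{\beta/2}. \tag{3.10}$$

*Proof.* The intervals in Lemma 3.2 have logarithmic length at least $1/(C\ell)$, which exceeds $2u$ for large $K_0$. We can therefore choose $\lambda_i$ so that $a_i=c^2\lambda_i$ is a floating-point number. Let $a_0\in(\delta/4,\delta/2]$ be a power of two, and set

$$A=\operatorname{diag}(a_0,a_1,\dots,a_n),\qquad b=a_0e_0.$$

Then $x=e_0$, and (1.5) holds.

*Coordinate zero.* Use the exact correction $\hat z_k^{(0)}=\hat r_k^{(0)}$. Suppose that $y=\hat x_k^{(0)}\in[0,1-u]$. Then $\hat r_k^{(0)}=a_0\,\mathrm{fl}(1-y)$, so

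$$a_0u\le\hat r_k^{(0)}<(1-y)/2.$$

Hence $y+\hat z_k^{(0)}<1-u/2$. The floating-point predecessor of $1$ is $1-u$, so the rounded sum again lies in $[0,1-u]$. By induction,

$$\hat z_k^{(0)}\ge a_0u,\qquad (b-A\hat x_k)^{(0)}\ge a_0u\qquad\text{for all }k. \tag{3.11}$$

*The remaining coordinates.* A prime will denote restriction to coordinates $1,\dots,n$. For an $\varepsilon>0$ chosen below, put

$$y_k=-\varepsilon c^{-2}\Lambda^{-1}s_k,\qquad X_i=\max_k|y_k^{(i)}|,\qquad X=\Bigl(\sum_iX_i^2\Bigr)^{1/2}.$$

By (3.8), $X\le C\varepsilon K$, and hence $uX\le C\varepsilon/\ell$.

Let $\gamma_i\in[4uX_i,8uX_i)$ be a power of two. Define $\hat x_k^{(i)}$ by truncating $y_k^{(i)}$ toward zero to a multiple of $\gamma_i$, and put $\hat z_k'=\hat x_{k+1}'-\hat x_k'$. All these entries are multiples of $\gamma_i$ by integers of modulus at most $1/(2u)$, so they are floating-point numbers. Thus $\hat x_0'=0$, and the additions in these coordinates are exact.

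We have $\|\hat x_k'-y_k\|\le8uX$ and $c^2(y_{k+1}-y_k)=\varepsilon(s_k-w_k)$. Since $a_i\le1$, it follows that

$$\|\hat r_k'-\varepsilon s_k\|\le9uX,\qquad \|c^2\hat z_k'-\varepsilon(s_k-w_k)\|\le16uX. \tag{3.12}$$

*The inner criterion.* Put $\xi=1/\ell$ and $Y_k=((1-\xi)\tau^2\|\hat r_k'\|^2+\varepsilon^2)^{1/2}$. By (3.6) and (3.12), $\varepsilon\|w_k\|\le Y_k+9uX$. Therefore

$$\|c^2\hat z_k'-\hat r_k'\|^2\le(Y_k+34uX)^2\le\frac{Y_k^2}{1-\xi}+\frac{(34uX)^2}\xi\le\tau^2\|\hat r_k'\|^2+C_3\varepsilon^2,$$

where $C_3$ does not depend on $\varepsilon$. Choose $\varepsilon=c\tau a_0u/\sqrt{C_3}$. Then (2.1) and (3.11) give

$$\|\hat z_k-\hat r_k\|^2=\|\hat z_k'-\hat r_k'\|^2\le\tau^2\|\hat z_k'\|^2+\tau^2(a_0u)^2\le\tau^2\|\hat z_k\|^2,$$

which is (3.9).

*The residual.* By (3.7), at least once in every period,

$$\|(b-A\hat x_k)'\|\ge\varepsilon\Phi/C-8uX\ge\tau u\Phi/C.$$

Here we used $\Phi\ge1$ and $uX\le C\varepsilon/\ell$, and took $K_0$ large. Together with (3.11), this gives the first bound in (3.10) for the residual. The same bound holds for BERR, because $\|\hat x_k\|\le1+X\le C$. Finally, $\tau^2\Phi^2=m^2(K^\beta-1)\ge K^\beta-1$. ∎

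For fixed $\tau>0$, the factor $K^{\beta/2}$ eventually exceeds every polynomial in the order of the matrix. Hence no fixed positive tolerance guarantees normwise backward stability on this class. Taking $K=1/(u\ln(1/u))$ shows that, as $u\to0$, the limiting backward error can be as large as $u^{1-\beta/2+o(1)}$.

The exponent is also optimal for any prescribed $\kappa(M)=\kappa_0$. Append a decoupled equation with zero right-hand side, in which $M$ has the entry $\kappa_0$ and $A$ has the entry $c^2\kappa_0$. The same inner errors then meet the tolerance $\tau/\kappa_0$, and $\eta$ is unchanged. We do not claim that the prefactor $\kappa(M)^{1/2}$ in (2.13) is optimal.

## 4. Bounds in terms of the dimension.

If the spectrum of $\Lambda$ lies in $(0,1]$, the worst case of the model recurrence in dimension $n$ can be found exactly. For $0\le\eta<1$, define

$$R_0=0,\qquad R_j=f(R_{j-1}),\qquad f(R)=\frac{\eta+\sqrt{1+c^2R^2}}{c^2}.$$

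Thus $f(R)$ is the positive solution of $f^2=R^2+(\eta f+1)^2$.

THEOREM 4.1. *Let $0\le\eta<1$ and $\varepsilon>0$. The supremum of $\limsup_k\|s_k\|$, over all Hermitian $\Lambda$ of order $n$ with spectrum in $(0,1]$ and all solutions of (2.2)–(2.3), equals $R_n\varepsilon$. It is approached by real periodic solutions with diagonal $\Lambda$. Moreover,*

$$S_n\le cR_n\le3S_n,\qquad S_n^2=\sum_{i=1}^n(1-\eta^2)^{-i}. \tag{4.1}$$

*Proof.* Normalize $\varepsilon=1$ and let $\Lambda=\operatorname{diag}(\lambda_i)$ with $\lambda_1\le\dots\le\lambda_n$. We show by induction that the norm of the first $j$ coordinates has upper limit at most $R_j$.

Fix $R>R_{j-1}$, and put

$$t_k=\sum_{i\ge j}|s_k^{(i)}|^2,\qquad V_k=\sum_{i\ge j}\frac{\lambda_j}{\lambda_i}|s_k^{(i)}|^2,\qquad \varphi(t)=\bigl(\eta\sqrt{R^2+t}+1\bigr)^2.$$

Then $|s_k^{(j)}|^2\le V_k\le t_k$, and $\|w_k\|^2\le\varphi(t_k)$ for large $k$. By convexity, $|s_{k+1}^{(i)}|^2\le(1-\lambda_i)|s_k^{(i)}|^2+\lambda_i|w_k^{(i)}|^2$, so

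$$V_{k+1}\le V_k+\lambda_j(\varphi(t_k)-t_k).$$

The function $\varphi$ is concave and nondecreasing, with $\varphi(0)>0$. It has the fixed point $t_*=f(R)^2-R^2$, and therefore $\vartheta=\varphi'(t_*)\in[0,1)$. Concavity gives

$$\varphi(t_k)-t_k\le-(1-\vartheta)(t_k-t_*)\le-(1-\vartheta)(V_k-t_*).$$

Hence $\limsup_kV_k\le t_*$, and the norm of the first $j$ coordinates has upper limit at most $f(R)$. Letting $R\downarrow R_{j-1}$ completes the induction.

For the lower bound, take $0<\alpha<1/2$ and $\lambda_j=\alpha^{2(n-j)}$. Start at zero and perform stages $j=1,\dots,n$. Stage $j$ consists of $L_j=\lceil1/(\alpha\lambda_j)\rceil$ steps with $w_k=(\eta\|s_k\|+1)e_j$. Let $D_j$ be the norm at the end of stage $j$, with $D_0=0$.

For $i<j$ we have $\lambda_iL_j\le2\alpha$. Throughout stage $j$, the earlier coordinates therefore have norm at least $D=(1-2\alpha)D_{j-1}$. Let $y_*$ solve $y_*=\eta\sqrt{D^2+y_*^2}+1$. At each step, the positive part of $y_*-s_k^{(j)}$ is multiplied by at most $1-(1-\eta)\lambda_j$. Since $D^2+y_*^2=f(D)^2$, we obtain

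$$D_j\ge\bigl(1-e^{-(1-\eta)/\alpha}\bigr)f\bigl((1-2\alpha)D_{j-1}\bigr).$$

Thus $\liminf_{\alpha\to0}D_n\ge R_n$. Decay and a return to zero, as in Lemma 3.2, make the solution periodic.

It remains to prove (4.1). For $\eta=0$, $R_n=S_n=\sqrt n$. Otherwise, use $c^2S_j^2=1+S_{j-1}^2$ and the fact that $\sqrt{1+t^2}$ is increasing and $1$-Lipschitz on $t\ge0$. By induction,

$$0\le cR_j-S_j\le(\eta+cR_{j-1}-S_{j-1})/c.$$

Hence

$$cR_n-S_n\le\eta\sum_{i=1}^nc^{-i}=\frac m\eta(c^{-n}-1)\le\frac2\eta\sqrt{c^{-2n}-1}=2S_n.\qquad∎$$

Suppose that the hypotheses of Theorem 2.4 hold and that, in addition, the eigenvalues of $M^{-1}A$ are at most $1-\eta^2$. The proof of that theorem then gives (2.13) with $R_n$ in place of $\Phi$. Conversely, the construction in the proof of Theorem 3.3 applies to the periodic solutions above. For all sufficiently small $u$, it gives systems of order $n+1$ with $M=I$ and limiting backward error at least $uR_n/C$.

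By (4.1), $R_n$ is bounded by a polynomial in $n$ exactly when $\eta=O(\sqrt{(\ln n)/n})$. For $M=I$, $\tau\le1-\delta$, and $\delta\le\|A\|\le1-\tau^2$, this is therefore the exact order of tolerance that guarantees normwise backward stability in the model (1.2)–(1.4) as $u\to0$.

## 5. Concluding remarks.

For Hermitian positive definite splittings satisfying (1.5), with bounded $\kappa(M)$ and small $u_nK$, the residual bound of [2] can be improved in two respects. The restriction $\tau\kappa(M)=O(1/K)$ can be removed, and the factor $K$ can be reduced to $\Phi(\eta,K)$. No further reduction in order is possible.

Table 1 indicates the size of the effect. Its entries are evaluations of (1.6), not experimental results, and they omit the constants depending on $\delta$.

TABLE 1. *The exponent and the amplification factor.*

| $\eta$ | 0 | 0.1 | 0.6 | 0.8 | 0.96 |
|---|---|---|---|---|---|
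| $\beta/2$ | 0 | 0.00126 | 1/18 | 1/8 | 9/32 |
| $\Phi(\eta,10^{12})$ | 5.26 | 5.35 | 13.6 | 63.2 | $3.16\cdot10^3$ |

For small $\eta$ the additional loss is negligible, which supports the use of residual updating well beyond the hypotheses of [2]. For crude inner solves, a fixed fraction of the digits can be lost at infinitely many steps. By (2.14), such steps form a small proportion of all steps. The loss therefore matters when the iteration is stopped after a prescribed count, and it can be avoided by retaining the iterate with the smallest computed residual.

The lower bounds concern the worst inner errors allowed by the stopping criterion. We have not shown that a particular solver, such as conjugate gradients, produces them, and we have not made the constants or $K_0$ explicit. The corresponding sharp bounds for non-Hermitian splittings, including the two-step HSS iteration, are not determined here.
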